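# Dimension-free adaptive sampling and approximation of free energy surfaces at optimal cost

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many samples from restrained simulations are needed to construct a free energy surface (FES) in arbitrarily many collective variables (CVs). Let $N$ be the effective number of states resolved by the restraint, and let $R$ be the radius of the CV range in units of the restraint width. The minimax cost of equilibrium accuracy $\varepsilon$ is $\widetilde\Theta(NR^2/\varepsilon^2)$. The upper bound does not depend on the number of CVs and has no Arrhenius factor. It assumes no smoothness, functional inequality or knowledge of the wells. It is attained by a walker that is heated by noise and cooled along the instantaneous restraint force. Both adaptivity and heating are necessary: without either one, the cost can be exponential even for two wells.

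## 1 Introduction

Reduced descriptions of molecular systems are built on the FES of a set of CVs. One would like to use many CVs, since it is seldom known which of them matter. Two obstacles arise. (I) The important states must be found, although they are separated by barriers and fill a vanishing part of the CV space. (II) The surface must be estimated on those states, with correct relative weights, from noisy local measurements. A grid of umbrella windows [2] does both at a cost exponential in the number $M$ of CVs.

Lyu and Lei [1] treat the two obstacles together. They steer restrained simulations with walkers that are pulled toward an adaptively chosen center and driven by noise at an artificial temperature. This lets them construct surfaces with up to 30 CVs. Their analysis describes the walkers for a fixed quadratic residual. It leaves open a question that also underlies temperature acceleration [3] and self-learning umbrella sampling [4]. What determines the cost of constructing an FES, and can adaptivity and heating remove its exponential dependence on the dimension and the barrier height?

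Existing theory covers special cases. Umbrella sampling has rigorous error analyses [5, 6], including low-temperature bounds for grids of strata [5]. For Gibbs families with one parameter the sample complexity is nearly settled, and adaptivity gains little [7, 8]. In high dimension, sampling guarantees typically require a functional inequality [9] or a decomposition into well-behaved modes [10, 11].

We answer the question in a model that counts equilibrium samples from restrained ensembles. The governing quantity is a tempered partition function $N$, which counts the states resolved by the restraint. Theorem 2.2 shows that $\widetilde O(NR^2/\varepsilon^2)$ samples suffice for every landscape in every dimension. It also shows that the joint dependence on $N$, $R$ and $\varepsilon$ is optimal up to logarithms. Barriers can have height of order $R^2$, so their effect on the cost is linear.

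The proof uses the fact that the tempered Boltzmann weight of an FES dominates the diffused equilibrium density pointwise. The tempered ensemble may contain many traps, but it always contains a Brownian route from each equilibrium state to high temperature. A flow along these routes bounds the variance of the estimator. The traps affect only the mean running time, which Kac's formula gives exactly. No mixing estimate at high temperature is needed.

## 2 Methods

### 2.1 Free energy and restrained samples

Fix the inverse temperature $\beta$ and the stiffness $k$ of the harmonic restraint. Measure energy in units of $1/\beta$ and CVs in units of $(\beta k)^{-1/2}$. Let $\rho$ be the equilibrium law of the CVs. It is an arbitrary probability measure on $\{x\in\mathbb R^M:|x|\le R\}$. We write $\rho(f)=\int f\,d\rho$.

The FES at this stiffness and the ensemble restrained at $z\in\mathbb R^M$ are

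$$
A(z)=-\log\int e^{-|z-x|^2/2}\rho(dx),\qquad P_z(dx)=p_z(x)\rho(dx),\qquad p_z(x)=e^{A(z)-|z-x|^2/2}.
$$

The mean force is $-\nabla A(z)=\mathbb E_{X\sim P_z}[X-z]$, as in [1]. Note that $0\le A(0)\le R^2/2$.

A *sample* is an independent draw $X\sim P_z$ at a center $z$ chosen by the algorithm. Equivalently, it is one observation of the instantaneous restraint force. The algorithm has no other access to $\rho$. We count samples and do not estimate the simulation time needed to decorrelate them.

Let $\varphi_\alpha$ be the density of $\mathcal N(0,\alpha I)$. For an artificial temperature $\alpha\ge1$, define

$$
q_\alpha(z)=(2\pi\alpha)^{-M/2}e^{-A(z)/\alpha}=\|\varphi_\alpha(z-\cdot)\|_{L^\alpha(\rho)},\qquad Z(\alpha)=\int q_\alpha(z)\,dz. \tag{2.1}
$$

Then $q:=q_1=\rho*\varphi_1$ is the Boltzmann probability density of the FES. Throughout, $G$ is a standard Gaussian vector and $c,C$ are positive absolute constants.

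### 2.2 Minimax formulation

A surrogate $\widehat A$ is *$\varepsilon$-accurate* if $\widehat q=(2\pi)^{-M/2}e^{-\widehat A}$ satisfies $\|\widehat q-q\|_{L^1}\le\varepsilon$. Such a surrogate gives the population of every region to within $\varepsilon$. It also satisfies

$$
\int\min\{|\widehat A-A|,1\}\,q\,dz\le2\varepsilon .
$$

Define the *effective number of states* by

$$
N(\rho)=\sup_{\alpha\ge1}\left(\int\|\varphi_\alpha(z-\cdot)\|_{L^{2\alpha}(\rho)}\,dz\right)^{2\alpha/(2\alpha-1)} .
$$

The integral is the tempered partition function of the FES at doubled stiffness, divided by that of a single sharp well. The expression under the supremum is the exponential of a Sibson information [12].

**Lemma 2.1.**

(a) If $N(\rho)\le N$, then $Z(\alpha)\le N^{1-1/\alpha}$ for all $\alpha\ge1$, and $\int\|\varphi_1(z-\cdot)\|_{L^2(\rho)}dz\le\sqrt N$.

(b) Every mixture satisfies $N(\sum_iw_i\rho_i)\le\sum_iN(\rho_i)$. If $\rho\le\kappa\rho'$ for probability measures $\rho,\rho'$, then $N(\rho)\le\kappa N(\rho')$.

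(c) A measure on a ball of radius $r$ has $N(\rho)\le e^{r^2}$. A measure on a $d$-dimensional cube of side $\ell$ has $N(\rho)\le(1+\ell/\sqrt{2\pi})^d$. A Gaussian with covariance $\Sigma$ has $N(\rho)=\det(I+2\Sigma)^{1/2}$.

*Proof.* Fix $\alpha$ and put $I(a)=\int\|\varphi_\alpha(z-\cdot)\|_{L^a(\rho)}dz$, so that $I(1)=1$. For $1<a<a'\le\infty$, interpolation of norms and Hölder's inequality in $z$ give

$$
I(a)\le I(a')^{(1-1/a)/(1-1/a')}.
$$

Taking $(a,a')=(\alpha,2\alpha)$ gives the first bound in (a). The second is the definition at $\alpha=1$. Taking $a'=\infty$ gives the bound for a cube, where $I(\infty)\le(1+\ell/\sqrt{2\pi\alpha})^d$.

Now let $a=2\alpha$. For a mixture,

$$
I(a)\le\sum_iw_i^{1/a}N(\rho_i)^{1-1/a}\le\Big(\sum_iN(\rho_i)\Big)^{1-1/a}.
$$

Domination costs a factor $\kappa^{1/(a-1)}\le\kappa$. This proves (b).

For a ball, translate its center to $0$. Jensen's inequality under $\varphi_\alpha(z)dz$ gives

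$$
I(a)^a\le\int e^{a(a-1)|x|^2/(2\alpha)}\rho(dx)\le e^{(a-1)r^2}.
$$

For a Gaussian, direct integration gives $I(a)=\det(I+2\Sigma)^{(1-1/a)/2}$. ∎

In particular, a measure carried by $n$ unit balls has $N(\rho)\le en$, whatever the dimension, positions and weights. Likewise, Gaussian wells truncated to at least half their mass have $N(\rho)\le2\sum_i\det(I+2\Sigma_i)^{1/2}$.

An algorithm *succeeds for $(M,N,R,\varepsilon)$* if, for every $\rho$ on the ball of radius $R$ in $\mathbb R^M$ with $N(\rho)\le N$, its output is $\varepsilon$-accurate with probability at least $3/4$. The four parameters are known to it.

**Theorem 2.2.** Let $M\ge1$, $N,R\ge2$ and $0<\varepsilon\le1/2$.

(i) Algorithm 1 below succeeds using at most

$$
C\,\frac{NR^2}{\varepsilon^2}\,\log^{10}\frac{NR}{\varepsilon}
$$

samples, with $O(M)$ arithmetic operations per sample.

(ii) Suppose $N\ge C$, $\min\{M,R\}\ge C\log N$ and $\varepsilon\le1/80$. Then every successful algorithm needs at least $cNR^2/(\varepsilon^2\log N)$ samples in the worst case.

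Part (i) is proved in Section 2.5 and part (ii) in Section 3.3. For the rest of Section 2, assume $N(\rho)\le N$.

### 2.3 Exploration by heating and exploitation by cooling

Set

$$
\Lambda=\lceil C_0\log(NR/\varepsilon)\rceil,\qquad h=\frac1{48\Lambda^2},\qquad\alpha_j=(1+h)^j,\qquad m=\lceil6\Lambda(R^2+\Lambda)\rceil .
$$

Let $J$ be the first index with $\alpha_J\ge\Lambda R^2$. Then $J\le C\Lambda^3$. Choose the absolute constant $C_0$ large enough that

$$
\delta:=7(J+1)Ne^{-\Lambda}\le\varepsilon/100 .
$$

**Measurements.** At a center $z$, independently draw $X\sim P_z$ and $X^{(i)}\sim P_{iz/m}$ for $0\le i<m$. Record $X$ and

$$
W=\frac{|z|^2}2-\frac1m\sum_{i=0}^{m-1}z\cdot X^{(i)} .
$$

This is the work done in moving the restraint from $0$ to $z$ in $m$ steps. Let $Q_z$ be the law of $(X,W)$, and put $\xi=e^{A(z)-A(0)-W}$. Jarzynski's identity [13] gives $\mathbb E_{Q_z}\xi=1$. It is rederived in Lemma 2.4.

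**States.** A state at level $j\in\{0,\dots,J\}$ is a tuple $u=(j,z,X,W)$. There is one additional state $*$. Given an offset $b\in\mathbb R$, define the computable weight

$$
w(u)=(2\pi\alpha_j)^{-M/2}e^{-(W+b)/\alpha_j}.
$$

In terms of the unknown constant $K=e^{A(0)-b}$,

$$
w(u)=(K\xi)^{1/\alpha_j}q_{\alpha_j}(z). \tag{2.2}
$$

On each level use the reference measure $\lambda(du)=dz\,Q_z(dX,dW)$. Let $\Pi=w\lambda$ on the levels, and $\Pi(\{*\})=1$.

**Moves.** For $j<J$, define heating and cooling densities

$$
H_j(z,z')=\varphi_{\alpha_{j+1}-\alpha_j}(z'-z),\qquad B_j^x(z',z)=\frac{\varphi_{\alpha_j}(z-x)H_j(z,z')}{\varphi_{\alpha_{j+1}}(z'-x)} . \tag{2.3}
$$

As a function of $z$, $B_j^x$ is Gaussian with mean $z'+\frac h{1+h}(x-z')$ and covariance $\frac{h\alpha_j}{1+h}I$.

At each step the walker tosses a fair coin to heat or cool. Every proposed center receives a fresh measurement. After a rejection, the walker keeps its old state, including the measurement.

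- To heat from $u=(j,z,X,W)$ with $j<J$, propose $u'=(j+1,z',X',W')$ with $z'\sim H_j(z,\cdot)$. Accept with probability
$$
\min\left\{1,\ \frac{w(u')B_j^{X'}(z',z)}{w(u)H_j(z,z')}\right\}.
$$
- To cool from $u'$ at level $j+1$, propose $u$ with $z\sim B_j^{X'}(z',\cdot)$. Accept using the reciprocal ratio.
- To heat from level $J$, move to $*$ with probability $\min\{1,\varphi_{\alpha_J}(z)/w(u)\}$.
- To cool from $*$, propose a state at level $J$ with $z\sim\varphi_{\alpha_J}$. Accept using the reciprocal ratio.
- Cooling at level $0$ and heating at $*$ do nothing.

Thus cooling pulls the walker toward the observed CV value, and the proposals never use the molecular potential.

The transition kernel $\mathsf P$ is reversible for $\Pi$. The flux $\Pi(du)\mathsf P(u,du')$ from level $j$ to the next is

$$
\begin{aligned}
\mathcal C_j(du,du')&=\tfrac12\min\{w(u)H_j(z,z'),\,w(u')B_j^{X'}(z',z)\}\,\lambda(du)\lambda(du'),\quad j<J,\\
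\mathcal C_J(du,\{*\})&=\tfrac12\min\{w(u),\varphi_{\alpha_J}(z)\}\,\lambda(du).
\end{aligned}\tag{2.4}
$$

A *tour* starts at $*$ and ends at the next visit to $*$. At every time spent at level $0$, we draw and save one fresh sample from $P_z$.

### 2.4 Convergence analysis

We first bound the length of a tour. We then show that the measurements and cooling moves are accurate along typical Brownian paths started from equilibrium.

**Proposition 2.3.** The expected occupation measure of a tour is $\Pi$. The counting measure of its saved samples has expectation $K\rho$. Its mean length is at most $(J+2)\max\{K,N\}$.

*Proof.* By Jensen's inequality, $\mathbb E\xi^{1/\alpha}\le1$. By (2.2) and Lemma 2.1(a), level $j$ therefore has mass at most $K^{1/\alpha_j}N^{1-1/\alpha_j}\le\max\{K,N\}$.

All acceptance probabilities in the moves between levels are positive, so $*$ is accessible from every state. For a chain with an accessible atom and a finite invariant measure, Kac's formula identifies the expected tour occupation measure with the invariant measure normalized to one at the atom [14, Ch. 10]. This gives the first and third claims.

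At level $0$, the $z$-marginal of $\Pi$ is $Kq$. The identity $\int q(z)P_z\,dz=\rho$ gives the second claim. ∎

**Lemma 2.4.** Let $|x|\le R$, $\alpha\ge1$, $z=x+\sqrt\alpha\,G$ and $(X,W)\sim Q_z$. Then

$$
\mathbb P(\xi<e^{-2\alpha})\le3Ne^{-\Lambda},\qquad\mathbb E\big[\xi\,\mathbf 1\{\xi>e^{2\alpha}\}\big]\le3Ne^{-\Lambda}.
$$

*Proof.* The function

$$
\psi(y)=\log\int e^{y\cdot x'}P_0(dx')=|y|^2/2-A(y)+A(0)
$$

is convex and $R$-Lipschitz, and $\psi(0)=0$. Fix $z$ and put $g(t)=\psi(tz)$. Independence gives

$$
\log\mathbb E_{Q_z}\xi^s=\sum_{i=0}^{m-1}\Big[g\big(\tfrac{i+s}m\big)-g\big(\tfrac im\big)\Big]-s\,g(1).
$$

This vanishes at $s=1$. For an integer $1\le l\le m$, telescoping gives

$$
\begin{aligned}
\log\mathbb E_{Q_z}\xi^{-l}&=\sum_{i=1}^l\big[g(-i/m)+g(1)-g(1-i/m)\big],\\
\log\mathbb E_{Q_z}\xi^{l+1}&=\sum_{i=1}^l\big[g(1+i/m)-g(1)-g(i/m)\big].
\end{aligned}
$$

By convexity each bracket is at most $iD/m$, where $D=g(-1)+g(2)-g(1)\ge0$. Hence

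$$
\max\{\mathbb E_{Q_z}\xi^{-l},\ \mathbb E_{Q_z}\xi^{l+1}\}\le e^{l^2D/m}. \tag{2.5}
$$

Since $-g(1)\le g(-1)$, the Lipschitz bound yields

$$
D\le4R^2+2\psi(-\sqrt\alpha\,G)+\psi(2\sqrt\alpha\,G).
$$

For every $a\ge1$ we have $\mathbb E\,e^{(\psi(\sqrt aG)-A(0))/a}=Z(a)\le N$. Apply Markov's inequality with $a=\alpha$ and $a=4\alpha$. Outside an event of probability $2Ne^{-\Lambda}$, we get $D\le6\alpha(R^2+\Lambda)$.

For such $z$, (2.5) with $l=\Lambda$ is at most $e^{\alpha\Lambda}$. Both quantities in the lemma are then conditionally at most $e^{-\alpha\Lambda}$. For the remaining $z$, both are conditionally at most $1$. ∎

In the next lemma the center lies at distance about $\sqrt{\alpha M}$ from $x$. Nevertheless, the restrained system stays within a distance of $x$ that does not depend on $M$.

**Lemma 2.5.** Let $x\sim\rho$, $\alpha\ge1$, $z=x+\sqrt\alpha\,G$ and $X\sim P_z$. Then

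$$
\mathbb P(|X-x|^2>48\alpha\Lambda)\le3Ne^{-\Lambda}.
$$

*Proof.* Define the convex function

$$
a(s)=\log\int e^{sG\cdot(y-x)-|y-x|^2/2}\rho(dy)=-\log p_{x+sG}(x).
$$

For $s\ge1$, the identity $\varphi_{s^2}(z-x)=q_{s^2}(z)p_z(x)^{1/s^2}$ gives

$$
\mathbb E\,e^{\theta a(s)}=\int q_{s^2}(z)\,\rho\big(p_z^{\,1/s^2-\theta}\big)\,dz\le N\qquad\text{if }0\le s^{-2}-\theta\le1 .
$$

Put $t=\sqrt\alpha$. Apply this with $(s,\theta)=(3t,1/(9\alpha))$ and with $(s,\theta)=(2t,-3/4)$. Except with probability $2Ne^{-\Lambda}$,

$$
a(3t)\le9\alpha\Lambda,\qquad-a(2t)\le4\Lambda/3 .
$$

On this event, Cauchy–Schwarz and the convexity inequality $2a(2t)\le a(t)+a(3t)$ give

$$
\log\mathbb E\big[e^{|X-x|^2/4}\,\big|\,x,G\big]\le\tfrac12a(2t)-a(t)\le a(3t)-\tfrac32a(2t)\le11\alpha\Lambda .
$$

Markov's inequality completes the proof. ∎

Run $n$ independent tours, and let $\rho_n$ be the counting measure of the saved samples divided by $nK$.

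**Proposition 2.6.** There is a function $\zeta:\mathbb R^M\to[0,1]$ with $\rho(\zeta)\le\delta$ such that, for every offset $b$ and every bounded measurable $f\ge0$,

$$
\mathbb E|\rho_n(f)-\rho(f)|\le C\sqrt{\frac Jn}\left(\rho(f)+\sqrt{\frac{\rho(f^2)}K}\right)+2\rho(\zeta f).
$$

*Proof.* **Step 1: a reference path.** Draw $x\sim\rho$ and set $z_0=x+G$. Draw $z_{j+1}\sim H_j(z_j,\cdot)$ for $j<J$. Given $x$, the point $z_j$ has law $\mathcal N(x,\alpha_jI)$.

Given these points, draw independent measurements $(X_j,W_j)$. Use the law $Q_{z_j}$ for $j\ge1$ and the probability law $\xi\,Q_{z_0}$ for $j=0$. Call the resulting states $U_0,\dots,U_J$, and put $U_{J+1}=*$. By (2.2), the law of $U_0$ is $\Pi/K$ restricted to level $0$. Given $U_0$, the point $x$ has law $P_{z_0}$.

Call the path *good* if

1. $\xi_0\le e^2$, and $\xi_j\ge e^{-2\alpha_j}$ for $1\le j\le J$;
2. $B_j^x(z_{j+1},z_j)\le e^2B_j^{X_{j+1}}(z_{j+1},z_j)$ for $j<J$;
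3. $\varphi_{\alpha_J}(z_J-x)\le e^2\varphi_{\alpha_J}(z_J)$.

Lemma 2.4 controls condition 1. For the others, consider two Gaussians with covariance $\sigma^2I$ whose means have squared distance $v\sigma^2$. Under the first, their log-likelihood ratio has law $\mathcal N(v/2,v)$. If $v\le1/\Lambda$, it exceeds $2$ with probability at most $e^{-\Lambda}$.

In condition 3, $v\le R^2/\alpha_J\le1/\Lambda$. In condition 2, given $(x,z_{j+1},X_{j+1})$, the point $z_j$ has density $B_j^x(z_{j+1},\cdot)$, and

$$
v=h|X_{j+1}-x|^2/\alpha_{j+1}.
$$

By Lemma 2.5, this is at most $1/\Lambda$ except with probability $3Ne^{-\Lambda}$. A union bound shows that $\zeta(x)=\mathbb P(\text{not good}\mid x)$ satisfies $\rho(\zeta)\le\delta$.

**Step 2: the energy of the good paths.** For $0\le j\le J$, define

$$
\mathcal F_j(\cdot)=\mathbb E\big[f(x)\mathbf 1_{\rm good}\mathbf 1\{(U_j,U_{j+1})\in\cdot\}\big],\qquad f_j=(f\rho)*\varphi_{\alpha_j},\qquad r_j=\frac{f_j}{K^{1/\alpha_j}q_{\alpha_j}} .
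$$

Let $j<J$. Put $\gamma=\xi(u)$ if $j=0$, and $\gamma=1$ otherwise. The density of $\mathcal F_j$ with respect to $\lambda\otimes\lambda$ vanishes unless $u,u'$ satisfy condition 1. It is at most each of

$$
\gamma f_j(z)H_j(z,z')\qquad\text{and}\qquad e^2\gamma f_{j+1}(z')B_j^{X'}(z',z).
$$

The first bound drops the good event. The second uses (2.3) and condition 2 inside the integral over $x$.

By (2.2) and condition 1, we also have $\gamma\le e^2$ and

$$
w(u)\ge e^{-2}\gamma K^{1/\alpha_j}q_{\alpha_j}(z),\qquad w(u')\ge e^{-2}K^{1/\alpha_{j+1}}q_{\alpha_{j+1}}(z').
$$

Comparison with (2.4) gives

$$
\frac{d\mathcal F_j}{d\mathcal C_j}\le2e^6\big(r_j(z)+r_{j+1}(z')\big).
$$

At the last step, conditions 1 and 3 similarly give $d\mathcal F_J/d\mathcal C_J\le2e^2(r_J(z)+\rho(f))$. The $z$- and $z'$-marginals of $\mathcal F_j$ are dominated by $f_j$ and $f_{j+1}$. It therefore suffices to bound $\int r_jf_j\,dz$.

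Write $\theta=1/\alpha_j$ and $\varphi=\varphi_{\alpha_j}(z-\cdot)$. Cauchy–Schwarz, Hölder's inequality and (2.1) give

$$
f_j(z)^2\le\rho(f^{1+\theta}\varphi)\,\rho(f^{1-\theta}\varphi)\le\rho(f^{1+\theta}\varphi)\,\rho(f)^{1-\theta}q_{\alpha_j}(z).
$$

Divide by $K^\theta q_{\alpha_j}$, integrate, and use $\rho(f^{1+\theta})\le\rho(f)^{1-\theta}\rho(f^2)^\theta$. We obtain

$$
\int r_jf_j\,dz\le\big(\rho(f)^2\big)^{1-\theta}\big(\rho(f^2)/K\big)^\theta\le V,\qquad V:=\rho(f)^2+\rho(f^2)/K .
$$

Consequently,

$$
\sum_{j=0}^J\int\Big(\frac{d\mathcal F_j}{d\mathcal C_j}\Big)^2d\mathcal C_j\le CJV. \tag{2.6}
$$

**Step 3: the second moment of a tour.** On level $0$ set $F(u)=\mathbb E[f(x)\mathbf 1_{\rm good}\mid U_0=u]$, and set $F=0$ elsewhere. The Dirichlet form of the walker is

$$
\mathcal E(v)=\langle v,(I-\mathsf P)v\rangle_\Pi=\sum_j\int(v(u)-v(u'))^2\,d\mathcal C_j .
$$

For bounded $v$ with $v(*)=0$, telescoping along the reference path gives

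$$
\langle F,v\rangle_\Pi=K\sum_j\int(v(u)-v(u'))\,d\mathcal F_j .
$$

Cauchy–Schwarz and (2.6) imply

$$
\langle F,v\rangle_\Pi^2\le CK^2JV\,\mathcal E(v). \tag{2.7}
$$

Let $\mathsf P_*$ be the kernel killed at $*$. For $0<t<1$, take $v=\sum_{i\ge0}t^i\mathsf P_*^iF$. Then

$$
\langle F,v\rangle_\Pi=\langle v,(I-t\mathsf P_*)v\rangle_\Pi\ge t\,\mathcal E(v).
$$

By (2.7), $\langle F,v\rangle_\Pi\le CK^2JV/t$. Let $S$ be the sum of $F$ along a tour. The Markov property, Proposition 2.3 and the limit $t\uparrow1$ give

$$
\mathbb ES^2\le2\Big\langle F,\sum_{i\ge0}\mathsf P_*^iF\Big\rangle_\Pi\le CK^2JV .
$$

**Step 4: the remaining errors.** The sum of $f$ over the samples saved in a tour has three parts. The first is $S$. The second is the sum of $P_z(f)-F\ge0$ over the times at level $0$; its mean is $K\rho(\zeta f)$.

The third is the sum of $f(X)-P_z(f)$ over the saved samples. Given the tour, these terms are independent and centered, so this part has second moment at most $K\rho(f^2)$.

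Average over $n$ tours and divide by $K$. Bound the mean absolute deviations of the first and third parts by their standard deviations. Bound that of the second by twice its mean. This proves the proposition. ∎

### 2.5 Calibration and the complete algorithm

Propositions 2.3 and 2.6 are balanced when $K$ is comparable to $N$. Since $A(0)$ is unknown, the offset must be found from data.

**Lemma 2.7.** With $CNJ^2\Lambda^2$ walker steps, one can find $b$ such that $N<K<55N$ with probability at least $0.95$.

*Proof.* To test an offset, run $n_0=\lceil CJ\rceil$ tours, aborting after $10n_0(J+2)N$ steps. Let $\widehat K$ be the number of saved samples divided by $n_0$. Report *low* if the run finishes and $\widehat K\le10N$. Otherwise report *high*.

If $K\le N$, Proposition 2.3 and Markov's inequality show that the report is *low* with probability at least $0.8$. If $K\ge20N$, Proposition 2.6 with $f=1$ gives $\mathbb E|\widehat K/K-1|\le0.1$ for the run without a time limit. The report is then *high* with probability at least $0.8$.

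Take the majority of $C\Lambda$ repetitions. Bisect over the integers between $-\lceil\log(20N)\rceil$, where $K\ge20N$, and $\lceil R^2/2\rceil$, where $K\le1$. After $O(\Lambda)$ rounds we have a high offset $b$ and a low offset $b+1$. With probability at least $0.95$ no majority errs. In that case $K>N$ and $K/e<20N$. ∎

**Algorithm 1.**

1. Choose $b$ by Lemma 2.7.
2. Run $n=\lceil CJ/\varepsilon^2\rceil$ tours, stopping early if the number of steps exceeds $1100\,n(J+2)N$.
3. From the saved samples $Y_1,\dots,Y_L$, return
$$
\widehat A(z)=-\log\Big(\frac1L\sum_{i=1}^Le^{-|z-Y_i|^2/2}\Big).
$$
If $L=0$, return any surface.

*Proof of Theorem 2.2(i).* Suppose $N<K<55N$, and first ignore the time limit. Apply Proposition 2.6 to $f=\varphi_1(z-\cdot)$ and integrate in $z$. By Lemma 2.1(a),

$$
\mathbb E\|\rho_n*\varphi_1-q\|_{L^1}\le C\sqrt{J/n}\,\big(1+\sqrt{N/K}\big)+2\delta\le\varepsilon/20 .
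$$

With probability at least $0.9$ this error is at most $\varepsilon/2$. Normalizing $\rho_n$ to mass one at most doubles the error and produces $\widehat q$.

By Proposition 2.3, the time limit is exceeded with probability at most $0.05$. Including calibration, the success probability is at least $0.8$.

There are at most $CNJ^2(\varepsilon^{-2}+\Lambda^2)$ steps, and each uses at most $m+2$ samples. The bounds $J\le C\Lambda^3$ and $m\le C\Lambda^2R^2$ finish the proof. ∎

The factor $R^2$ comes entirely from measuring work. It disappears when exact evaluations are available.

**Corollary 2.8.** Suppose one can evaluate $\nabla A$ and $A+c_0$, where $c_0$ is unknown. Fix a measurable observable $O:\mathbb R^M\to[0,1]$. With probability at least $3/4$, both $c_0$ and $\int Oq\,dz$ can be estimated to within $\varepsilon$ using $CN\varepsilon^{-2}\log^8(NR/\varepsilon)$ evaluations.

*Proof.* Use the deterministic measurement $W=A(z)-A(0)$, $X=z-\nabla A(z)$. Then $\xi=1$. Since $X$ is the mean of $P_z$, Jensen's inequality preserves the exponential estimate in Lemma 2.5.

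The mean number $\widehat K$ of times at level $0$ per tour estimates $K$ to relative error $O(\varepsilon)$. Thus $b+\log\widehat K$ estimates $A(0)$, which determines $c_0$.

For the observable, take $f=1$ and give each reference path the additional weight $O(z_0)$. This only decreases the measures $\mathcal F_j$, so (2.6) still holds. Steps 3 and 4 then apply to the sum of $O(z)$ over the times at level $0$. Divide this sum by the number of those times and adjust constants. ∎

**Remark 2.9.** The estimate $b+\log\widehat K$ of $A(0)$ is also available in Algorithm 1. For $|z|\le R$, (2.5) gives $\mathbb E\xi^2\le e^{4R^2/m}$ for any number $m$ of steps. The free energy at any further point in this ball, such as a barrier top, therefore costs $O(R^2/\varepsilon^2)$ additional samples.

### 2.6 Related methods

The components of the walker are known. Simulated tempering is due to Marinari and Parisi [15], and regeneration at a hot state to Geyer and Thompson [16]. Retaining a noisy weight in the state is the pseudo-marginal method [17]. The kernels (2.3) are those of diffusion models [18]. Step 3 above is Thomson's principle for a flow generated by random paths [19]. Bounding the $L^1$ error of a smoothed empirical measure by its integrated standard deviation appears in [20].

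The closest analysis is that of Ge, Lee and Risteski [10], who also compare a tempered Gaussian mixture with a mixture of inflated Gaussians. Their comparison is two-sided. The resulting cost is polynomial in $M$, $R$ and the inverse of the smallest mixture weight, and their theory also covers non-Gaussian components. Here only a lower comparison is needed, because the excess mass is paid for through tour lengths. For $n$ Gaussians with identity covariance, Corollary 2.8 is nearly linear in $n$, polylogarithmic in $R$, and independent of the dimension and the weights. The role of $N$ is related to the persistence parameter of [11], but we assume no decomposition into rapidly mixing pieces.

The proximal sampler [9] uses the same restrained ensembles at one temperature, with rates governed by a functional inequality for the target. Diffusion samplers can adapt to low intrinsic dimension [21], but they require scores at every noise level. Algorithm 1 uses a single stiffness.

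Compared with [1], the walker keeps the quadratic attraction and the artificial temperature. Its center is an observed CV value, and its surrogate is an explicit Gaussian mixture. Our theorem does not analyze the neural-network iteration of [1].

## 3 Results for model landscapes

Three examples show that the ingredients and the cost of the method are necessary. We use the standard cap bound $\mathbb P(e\cdot v>t)\le e^{-dt^2/2}$, where $v$ is a unit vector and $e$ is uniform on the unit sphere of $\mathbb R^d$. Throughout, $\varepsilon\le1/80$ and $T$ denotes the sample budget.

### 3.1 Two sharp wells: heating is necessary

A walker at temperature $\alpha$ has displacement of order $\sqrt{\alpha M}$. Any algorithm confined to this range obeys an Arrhenius law.

**Proposition 3.1.** Let $\alpha\ge1$ and $R\ge2$. If an algorithm succeeds for $(M,2,R,\varepsilon)$ using only centers with $|z|^2\le\alpha M$, then $T\ge\frac14e^{R^2/(32\alpha)}$.

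*Proof.* Compare $\rho=\delta_0$ with $\rho'=(\delta_0+\delta_{Re})/2$, where $e$ is uniform. Their Boltzmann densities have $L^1$ distance greater than $1/2$, so the algorithm must distinguish them.

Under $\rho$ every sample is $0$, and the centers are independent of $e$. Under $\rho'$, a sample at $z$ is nonzero with probability at most $\min\{1,e^{Rz\cdot e-R^2/2}\}$. Splitting at $z\cdot e=R/4$, the average of this probability over $e$ is at most

$$
e^{-R^2/4}+e^{-R^2/(32\alpha)}\le2e^{-R^2/(32\alpha)} .
$$

Couple the two runs until the first nonzero sample. They must differ with probability at least $1/2$. A union bound gives the claim. ∎

### 3.2 Two soft wells: adaptivity is necessary

The remaining examples share a construction. Work in $\mathbb R^d\subset\mathbb R^M$. The other coordinates of a center do not affect $P_z$, so we may assume $z\in\mathbb R^d$.

Let $n\le e^d$ be even. Take points $c_1,\dots,c_n$ of norm $R/2$ at mutual distance at least $R/2$. Set

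$$
r=\frac R{16(d+1)},
$$

and assume $r$ exceeds a large absolute constant. Let $\nu_i$ be $\mathcal N(c_i,I_d/d)$ conditioned on the ball $B(c_i,2r)$, and put $\rho_0=n^{-1}\sum_i\nu_i$. Define

$$
\chi_i(x)=\min\{1,(2-2|x-c_i|/r)_+\}.
$$

For $0<\tau\le1/4$ and $\sigma\in\{\pm1\}^n$ with $\sum_i\sigma_i=0$, set

$$
V_\sigma=\sum_i\sigma_i\chi_i,\qquad\rho_\sigma\propto e^{\tau V_\sigma}\rho_0 .
$$

Write $P_z^\sigma$ and $q^\sigma$ for the corresponding restrained ensemble and Boltzmann density, and $P_z^0$ for the restrained ensemble of $\rho_0$. The perturbation changes the weight of each well. It is almost invisible at centers where two wells compete.

**Lemma 3.2.** Each $\rho_\sigma$ is supported in the ball of radius $R$, and $N(\rho_\sigma)\le11n$. If $\sigma,\sigma'$ differ in $l$ coordinates, then

$$
\|q^\sigma-q^{\sigma'}\|_{L^1}\ge\frac{\tau l}{2n}. \tag{3.1}
$$

For every center $z$,

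$$
\mathrm{KL}(P_z^\sigma\|P_z^0)\le C\tau^2d/R^2 . \tag{3.2}
$$

If $|z-c_i|\ge R/8$ for all $i$, this divergence is at most $e^{-dr^2/8}$.

*Proof.* The support claim follows from $2r\le R/16$. Also, $\rho_\sigma$ is at most four times the uniform mixture of the untruncated Gaussians. Lemma 2.1 gives $N(\rho_\sigma)\le4n(1+2/d)^{d/2}\le11n$.

All the $\rho_\sigma$ have the same normalizing constant. On each well where the signs differ, $\rho_\sigma-\rho_{\sigma'}$ has constant sign. Its absolute mass there is at least $\tau/n$, because $\nu_i(\chi_i=1)\ge3/4$.

For $x$ in well $i$, the point $x+G$ leaves the Voronoi cell of $c_i$ with probability at most $ne^{-9R^2/512}\le1/4$. Test $q^\sigma-q^{\sigma'}$ against the function equal to $(\sigma_i-\sigma_i')/2$ on cell $i$. This gives (3.1).

The divergence equals $\int_0^\tau t\operatorname{Var}_t(V_\sigma)\,dt$, where the variance is under $P_z^0$ tilted by $e^{tV_\sigma}$. Since $|V_\sigma|\le1$, it is at most $\tau^2\operatorname{Var}_{P_z^0}(V_\sigma)$.

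Conditioned on well $i$, $P_z^0$ is the Gaussian

$$
\mathcal N\Big(c_i+\frac{z-c_i}{d+1},\ \frac{I_d}{d+1}\Big)
$$

restricted to $B(c_i,2r)$. This law is $(d+1)$-strongly log-concave. It therefore has Poincaré constant at most $1/(d+1)$, and its $1$-Lipschitz functions have Gaussian tails with that variance parameter [22]. Integration by parts shows that its mean squared distance from its mode is at most $d/(d+1)$.

Suppose $|z-c_i|\ge R/8$ for all $i$. In every well the mode lies on the boundary, at distance at least $r$ from the support of $\chi_i$. Hence

$$
\operatorname{Var}_{P_z^0}(V_\sigma)\le P_z^0(V_\sigma\ne0)\le e^{-(d+1)(r-1)^2/2}\le e^{-dr^2/8}.
$$

Otherwise $|z-c_i|<R/8$ for some $i$. Well $i$ lies within $3R/16$ of $z$, while all others lie beyond $5R/16$. The others have total probability at most $ne^{-R^2/32}$. Since $\chi_i$ is $(2/r)$-Lipschitz,

$$
\operatorname{Var}_{P_z^0}(V_\sigma)\le\frac4{(d+1)r^2}+4ne^{-R^2/32}.
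$$

In both cases the variance is at most $Cd/R^2$. ∎

An algorithm is *nonadaptive* if it chooses all centers, possibly at random, before seeing any sample.

**Proposition 3.3.** If $R\ge C$, every nonadaptive algorithm that succeeds for $(M,22,R,\varepsilon)$ needs $T\ge c\,e^{c\min\{M,R\}}$ samples.

*Proof.* Take $n=2$, $\tau=1/4$ and $d=\min\{M,\lfloor cR\rfloor\}$. Let $c_1=-c_2$ have a uniformly random direction. By (3.1), the algorithm must distinguish $\sigma=(1,-1)$ from $\sigma=(-1,1)$.

By the cap bound, a fixed center lies within $R/8$ of $c_1$ or $c_2$ with probability at most $2e^{-cd}$. Lemma 3.2 therefore bounds the average divergence of one sample from $P_z^0$ by $Ce^{-cd}$.

For some direction, both data laws thus have divergence at most $CTe^{-cd}$ from the data law under $\rho_0$. Their total variation distance must be at least $1/2$. Pinsker's inequality gives $T\ge ce^{cd}$. ∎

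Algorithm 1 handles these same landscapes with $\widetilde O(R^2/\varepsilon^2)$ samples.

### 3.3 Many wells: the cost is optimal

*Proof of Theorem 2.2(ii).* Let $n$ be the largest even integer at most $N/11$, and put $d=\lceil8\log n\rceil$. The cap bound and greedy selection give $n$ unit vectors in $\mathbb R^d$ with pairwise inner products at most $1/2$. Scaling them by $R/2$ gives the points $c_i$. The hypotheses ensure that $d\le M$ and that $r$ is large. Set $\tau=20\varepsilon$.

By the Gilbert–Varshamov argument, $\{\pm1\}^{n/2}$ contains at least $e^{n/16}$ vectors at pairwise Hamming distance at least $n/8$. Appending its negative to each gives balanced sign vectors at distance at least $n/4$. By (3.1), their Boltzmann densities are more than $2\varepsilon$ apart. An $\varepsilon$-accurate output therefore identifies $\sigma$.

The bound (3.2) holds at every center. By the chain rule, the data of any adaptive algorithm under $\rho_\sigma$ have divergence at most $CT\varepsilon^2d/R^2$ from its data under $\rho_0$. Fano's inequality [23] then requires

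$$
\frac{CT\varepsilon^2d}{R^2}\ge\frac34\cdot\frac n{16}-\log2 .
$$

Thus $T\ge cNR^2/(\varepsilon^2\log N)$. ∎

## 4 Conclusions

The worst-case cost of constructing an FES from restrained samples is $NR^2/\varepsilon^2$, up to logarithms. Additional CVs affect this cost only through the radius and the number of states that they resolve. Adaptive centers and an artificial temperature attain the bound, and dropping either can make the cost exponential.

The result has three limitations. It counts equilibrated samples, so slow relaxation within a restrained ensemble is a separate cost. Its error is weighted by the equilibrium density, so high-energy points require the additional measurements of Remark 2.9. Finally, $N$ is exponential in $M$ when thermal fluctuations exceed the restraint width in every direction. Improving the linear dependence on $N$ would require structure beyond a bound on the number of states, such as that supplied by a neural surrogate.
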